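# Fisher Information in Time-Resolved Ion Beam Microscopy: A Uniform Formula, Bounds, and Resolution Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reading out a focused ion beam microscope several times per pixel reduces the effect of source shot noise. The Fisher information about secondary electron yield in such data has been characterized in two limits, in which the yield is fixed and the dose per readout tends to zero or to infinity. This paper gives one explicit formula that covers dose and yield jointly. Its relative error vanishes whenever either parameter tends to zero or infinity, uniformly in the other, and it is accurate to within a universal constant factor everywhere. The formula shows that the full benefit of time resolution is obtained exactly when the dose per readout is small compared with one plus the yield. It also shows that a larger dose can make a conventional measurement arbitrarily less informative. For all parameter values, information per ion is proven to decrease strictly with dose, and each readout is proven to add less than one unit of Fisher information, even when readout times are adaptive. The results also determine the Cramér–Rao bound when the beam current is unknown.

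## I. Introduction

A focused ion beam (FIB) microscope forms an image by estimating, at each pixel, the mean number $\eta$ of secondary electrons (SEs) detected per incident ion. Ions damage the sample, so the mean number $\lambda$ of ions per pixel, called the dose, is limited. The actual number of ions is random, and this source shot noise can dominate the error. Peng et al. [1] showed that it can be mitigated by splitting the dwell time into $n$ subacquisitions and processing their SE counts jointly.

Peng, Murray-Bruce, and Goyal [2] developed the estimation theory for this idea. For the Fisher information (FI) $\mathcal I_Y(\eta;\lambda)$ in a single total count $Y$, they obtained, at fixed $\eta$,

$$
\lim_{\lambda\to0}\frac{\mathcal I_Y(\eta;\lambda)}{\lambda}=\frac1\eta-e^{-\eta},\qquad
\lim_{\lambda\to\infty}\frac{\mathcal I_Y(\eta;\lambda)}{\lambda}=\frac1{\eta(1+\eta)}. \tag{1}
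$$

They showed that continuous-time observation attains the first value at every dose, and that discrete-time observation approaches it as $n\to\infty$. In [2], the decrease of $\mathcal I_Y/\lambda$ between the limits is observed numerically, and the second limit is derived by replacing $Y$ with a Gaussian variable.

Later work treats hypothesis testing and noisy detectors [3], unknown beam current [4], and experimental implementation [5]. For finite time resolution, [3] uses the same two limits and [4] evaluates a truncated series. Duval and Hoffmann [6] studied FI across sampling scales for a different compound Poisson model, with a fixed jump distribution. To our knowledge, no earlier result describes $\mathcal I_Y$ uniformly in dose and yield. Such a description is needed to say how much time resolution is enough, because the limits (1) are not uniform in $\eta$.

This paper supplies that description, using several established tools. Section II applies the missing information principle [7]. Our lower bound is an instance of the polynomial projection bounds of Shenton [8], Jarrett [9], and Stein and Nossek [10], and our upper bound starts from the Bobrovsky–Zakai inequality [11]. The monotonicity proof adapts the variance contraction argument for sums of independent variables [12]–[14]. The distribution of $Y$ has long been known to be multimodal at large $\eta$ [15]. Our main task is to determine how much information those modes carry.

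### A. Main Contributions

- *A uniform formula for Fisher information.* Theorem 1 replaces (1) with one expression that is asymptotically exact along the entire boundary of the $(\eta,\lambda)$ quadrant. The accuracy holds even after the high-dose term $\lambda/(\eta(1+\eta))$ is subtracted.
- *Monotonicity and explicit bounds.* Theorem 2 holds at every dose and yield. It proves the monotonicity observed in [2] and gives both limits in (1) with error bounds of the correct order in $\lambda$.
- *Time resolution requirements.* The full continuous-time gain is attained asymptotically if and only if $n\gg\lambda/(1+\eta)$. Unequal or adaptive subacquisitions cannot reduce this order.

### B. Outline

Section II recalls the models and relates FI to estimation of the ion count. Section III states the two theorems. Section IV applies them to discrete-time measurement, including adaptive readout and unknown beam current, and analyzes an estimator that works with many ions per subacquisition. Section V concludes. Longer proofs are in the appendices, and Table I lists the main symbols.

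**Table I: List of symbols**

| Symbol | Meaning |
|---|---|
| $\eta$, $\lambda$ | mean SE yield, dose per pixel |
| $n$, $\mu$ | number of subacquisitions, $\mu=\lambda/n$ |
| $\beta$, $\rho$, $\delta$ | $1+\eta$, $\;1-e^{-\eta}$, $\;1/\beta-e^{-\eta}$ |
| $M$, $\widetilde M$ | number of ions, number of ions yielding SEs |
| $Y$, $Y_k$ | SE count in total, in subacquisition $k$ |
| $\Delta$ | excess information (3) |
| $\Psi$, $F$ | crossover functions (8) |
| $\Gamma$ | fraction of continuous-time gain (17) |

## II. Measurement Models and Basic Analyses

### A. Measurement Models

We use the abstraction of [2]. Ions arrive as a Poisson process, and their number during the dwell time is $M\sim\mathrm{Poisson}(\lambda)$. Independently, ion $i$ produces $X_i\sim\mathrm{Poisson}(\eta)$ detected SEs. We write $X$ for a generic such count and $\widetilde M$ for the number of ions with $X_i>0$. The dose is known except in Section IV-C.

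- *Conventional:* Observe $Y=\sum_{i=1}^M X_i$, which has the Neyman Type A distribution.
- *Continuous-time time-resolved (CTTR):* Observe the arrival time and SE count of each ion with $X_i>0$.
- *Discrete-time time-resolved (DTTR):* Observe the SE counts $Y_1,\dots,Y_n$ in $n$ equal subintervals, each with dose $\mu=\lambda/n$.

From [2], the FIs about $\eta$ in the last two models are

$$
\mathcal I_{\rm CTTR}=\lambda\Big(\frac1\eta-e^{-\eta}\Big)=\frac{\lambda}{\eta\beta}+\lambda\delta,\qquad
\mathcal I_{\rm DTTR}=n\,\mathcal I_Y(\eta;\mu). \tag{2}
$$

The baseline estimator $Y/\lambda$ is unbiased with variance $\eta\beta/\lambda$. We study the information that it leaves unused, the *excess information*

$$
\Delta(\eta,\lambda)=\mathcal I_Y(\eta;\lambda)-\frac{\lambda}{\eta\beta}. \tag{3}
$$

### B. Fisher Information and the Ion Count

Given $M$, the count $Y$ is $\mathrm{Poisson}(M\eta)$. Differentiating this mixture shows that the score of $Y$ is

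$$
\partial_\eta\log \mathrm P_Y(Y)=\mathrm E[S\mid Y],\qquad S=\frac Y\eta-M=\sum_{i=1}^M\Big(\frac{X_i}{\eta}-1\Big). \tag{4}
$$

Define

$$
U=M-\frac{\lambda+Y}{\beta}=\sum_{i=1}^M J_i-\frac\lambda\beta,\qquad J_i=1-\frac{X_i}{\beta},\qquad r(y)=\mathrm E[U\mid Y=y]. \tag{5}
$$

For $J=1-X/\beta$, direct calculation gives $\mathrm E[J]=\mathrm E[J^2]=1/\beta$, $\mathrm E[JX]=0$, and $\mathrm E[J^4]\le3/\beta^2$. The joint cumulant of the sums $\sum_i f_1(X_i),\dots,\sum_i f_k(X_i)$ is $\lambda\mathrm E[f_1(X)\cdots f_k(X)]$. Hence $U$ has mean zero and variance $\lambda/\beta$, and both $U$ and $r(Y)$ are orthogonal to all affine functions of $Y$. The score therefore has the orthogonal decomposition

$$
\mathrm E[S\mid Y]=\frac{Y-\lambda\eta}{\eta\beta}-r(Y). \tag{6}
$$

It follows that

$$
\Delta\overset{(a)}{=}\mathrm E[r(Y)^2]\overset{(b)}{=}\frac\lambda\beta-\mathrm E[\operatorname{var}(M\mid Y)]\overset{(c)}{=}\lambda\delta-\mathrm E[\operatorname{var}(\widetilde M\mid Y)], \tag{7}
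$$

where (*a*) uses (6) and $\operatorname{var}(Y)=\lambda\eta\beta$; (*b*) is the law of total variance for $U$; and (*c*) holds because $M-\widetilde M\sim\mathrm{Poisson}(\lambda e^{-\eta})$ is independent of $(\widetilde M,Y)$.

## III. Conventional Measurement

### A. Fisher Information

For $c>0$, let $q_c=e^{-2\pi^2c}$ and define

$$
\Psi(c)=8\pi^2c\sum_{k=1}^\infty(-1)^{k-1}\frac{k\,q_c^{k(k+1)}}{1-q_c^{2k}},\qquad F(c)=c\,\Psi(c). \tag{8}
$$

Appendix A shows that $\Psi(c)$ is the fraction of the FI about the mean of a Gaussian variable with variance $c$ that survives reduction modulo 1. It also shows that $0<\Psi<1$, that $1-\Psi(c)\le48c$, and that $\Psi(c)\sim8\pi^2ce^{-4\pi^2c}$ as $c\to\infty$. This function enters because $Y/\eta$ is the integer $M$ plus noise of variance $\lambda/\eta$.

Define also

$$
Q(\eta,\lambda)=\frac{\lambda\eta^2}{2\lambda\beta^4+\beta(1+\beta^2)} \tag{9}
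$$

and

$$
A(\eta,\lambda)=\Psi(\lambda/\eta)\,\lambda\delta+\big(1-\Psi(\lambda/\eta)\big)\,Q(\eta,\lambda). \tag{10}
$$

**Theorem 1 (Uniform formula).** *For every $\varepsilon>0$ there is $K>1$ such that*

$$
\left|\mathcal I_Y(\eta;\lambda)-\frac{\lambda}{\eta(1+\eta)}-A(\eta,\lambda)\right|\le\varepsilon A(\eta,\lambda)
$$

*for all $(\eta,\lambda)\in(0,\infty)^2$ outside $[1/K,K]^2$. Moreover, there is a universal constant $C$ such that $A/C\le\Delta\le CA$ for all $\eta,\lambda>0$.*

**Theorem 2 (Monotonicity and explicit bounds).** *For every $\eta>0$, the ratio $\mathcal I_Y(\eta;\lambda)/\lambda$ is strictly decreasing in $\lambda$. For all $\eta,\lambda>0$,*

$$
Q\le\Delta\le\left[\frac\beta\lambda+\frac{2\beta^2}{\eta^2}\Big(1-\frac\eta\lambda\Big)_+\right]^{-1}\le\frac\eta\beta<1 \tag{11}
$$

*and*

$$
0<\lambda\delta-\Delta\le\frac{(\lambda\rho)^2}{2}+\frac{(\lambda\rho)^3}{6}. \tag{12}
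$$

Theorem 2 is proven in Appendices B and C, and Theorem 1 in Appendices D and E.

We will also use

$$
\delta\ge\frac{\eta^2}{2\beta^3},\qquad \Delta\le2\beta\delta. \tag{13}
$$

The first inequality follows by letting $\lambda\to0$ in $Q/\lambda\le\delta$. For the second, use $\Delta\le\lambda\delta$ when $\lambda\le2\eta$. When $\lambda\ge2\eta$, (11) gives $\Delta\le\eta^2/\beta^2\le2\beta\delta$.

### B. High-Dose and High-Yield Behavior

At fixed $\eta$, Theorem 1 gives

$$
\mathcal I_Y(\eta;\lambda)=\frac{\lambda}{\eta(1+\eta)}+\frac{\eta^2}{2(1+\eta)^4}+o(1),\qquad\lambda\to\infty. \tag{14}
$$

The Gaussian substitute in [2, App. B] thus has the correct leading term. Its constant term, $(2\eta+1)^2/(2\eta^2\beta^2)$, differs from the true one.

Now let $\eta\to\infty$. Then $\eta\delta\to1$ and $(1-\Psi(\lambda/\eta))Q\le\min\{\eta^{-2},24\lambda\eta^{-3}\}$. Hence, uniformly over all $\lambda>0$,

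$$
\Delta=(1+o(1))F(\lambda/\eta)+O\big(\min\{\eta^{-2},\lambda\eta^{-3}\}\big),\qquad
\mathcal I_Y\sim\frac{\lambda}{\eta^2}+F(\lambda/\eta). \tag{15}
$$

Let $c^*$ maximize $F$, and let $F^*=F(c^*)$. Numerical evaluation of (8) gives $c^*\approx0.046$ and $F^*\approx0.031$; no proof uses these values. By (15),

$$
\mathcal I_Y(\eta;c^*\eta)\to F^*>0,\qquad \mathcal I_Y(\eta;\eta\log\eta)\sim\frac{\log\eta}{\eta}\to0 .
$$

So raising the dose can reduce the *total* FI by an unbounded factor.

Equation (15) also locates the dose at which the baseline estimator becomes efficient. For fixed real $w$, at $\lambda=\eta(\log\eta+\log\log\eta+w)/(4\pi^2)$, the ratio of the Cramér–Rao bound to the baseline variance is

$$
\frac{\lambda/(\eta\beta)}{\mathcal I_Y}\sim\frac1{1+\eta\Psi(\lambda/\eta)}\longrightarrow\frac1{1+2e^{-w}}. \tag{16}
$$

## IV. Discrete-Time Time-Resolved Measurement

### A. Fisher Information

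The fraction of the continuous-time gain attained with $n$ subacquisitions is

$$
\Gamma=\frac{\mathcal I_{\rm DTTR}-\lambda/(\eta\beta)}{\mathcal I_{\rm CTTR}-\lambda/(\eta\beta)}=\frac{\Delta(\eta,\mu)}{\mu\delta}. \tag{17}
$$

By Theorem 2, $\Gamma$ increases strictly with $n$. This does not follow from data processing, since the partition into $n+1$ parts generally does not refine the partition into $n$ parts. The bounds also give guarantees at practical parameter values. For $\eta=3$ and $\mu\le0.1$, (12) proves $\Gamma>0.76$, compared with the numerical value $0.83$ reported in [2].

At fixed $\eta$ and $\lambda$, Appendix B gives the exact convergence rate

$$
\mathcal I_{\rm CTTR}-\mathcal I_{\rm DTTR}\sim\frac{\lambda^2(1-e^{-\eta})^2}{2n},\qquad n\to\infty. \tag{18}
$$

More generally, Appendix F shows that along *any* sequence of values of $(\eta,\lambda,n)$,

$$
\Gamma\to1\iff\frac{\lambda}{n(1+\eta)}\to0,\qquad
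\Gamma\to0\iff\frac{\lambda}{n(1+\eta)}\to\infty. \tag{19}
$$

At high yield, (15) gives the whole transition: $\sup_{\mu>0}|\Gamma-\Psi(\mu/\eta)|\to0$ as $\eta\to\infty$. In particular, a subacquisition may contain arbitrarily many ions with asymptotically no loss of information.

### B. Unequal and Adaptive Subacquisitions

Suppose the dose $\mu_k\ge0$ of subacquisition $k$ is a function of $Y_1,\dots,Y_{k-1}$, with $\sum_{k=1}^n\mu_k\le\lambda$. The likelihood is $\prod_k\mathrm P_Y(y_k;\eta,\mu_k)$, so the score is a sum of martingale differences. Its variance is

$$
\sum_{k=1}^n\mathrm E[\mathcal I_Y(\eta;\mu_k)]\le\frac{\lambda}{\eta\beta}+n\Delta^*(\eta),\qquad \Delta^*(\eta)=\sup_{\mu>0}\Delta(\eta,\mu). \tag{20}
$$

By (11), $\Delta^*<1$, so each readout adds less than one unit of FI, whatever the dose and yield. By (13), any schedule that attains a fraction $\gamma$ of the continuous-time gain needs

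$$
n\ge\frac{\gamma\lambda}{2(1+\eta)}.
$$

As $\eta\to\infty$, (15) gives $\Delta^*(\eta)\to F^*$, and this constant is sharp for large $n$. If $\lambda\ge(n-1)c^*\eta$, give $n-1$ subacquisitions the dose $c^*\eta$ and put the remaining dose in the last. This schedule, tuned to the nominal yield, has excess information at least $(n-1)(F^*-o(1))$. Equal division has excess only $o(n)$ when also $\lambda/(n\eta)\to\infty$.

### C. Unknown Beam Current

The score of one subacquisition for $\log\lambda$ is the conditional mean of its ion count minus $\mu$. This equals $(Y_k-\mu\eta)/\beta+r(Y_k)$, with $r$ taken at dose $\mu$. Combining this with (6), the DTTR information matrix for $(\eta,\log\lambda)$ is

$$
\frac{\lambda}{\eta\beta}\begin{bmatrix}1&\eta\\ \eta&\eta^2\end{bmatrix}+n\Delta(\eta,\mu)\begin{bmatrix}1&-1\\-1&1\end{bmatrix}. \tag{21}
$$

The Cramér–Rao bound for $\eta$ with unknown dose, computed numerically in [4], is therefore exactly

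$$
\frac{\eta}{\beta\lambda}+\frac{\eta^2}{\beta^2\,n\,\Delta(\eta,\mu)}. \tag{22}
$$

Because Theorem 1 controls the relative error in $\Delta$, it determines (22) to the same accuracy. For example, at fixed $n$ and $\eta$, the bound tends to $2(1+\eta)^2/n$ as $\lambda\to\infty$.

### D. A Rounded Quotient Estimator

FI is a local quantity, so we also show that an estimator can exploit the regime $1\ll\mu\ll\eta$. The quotient mode estimator of [2] cannot, since it counts at most one ion per subacquisition.

Let $M_k$ be the ion count in subacquisition $k$, and let $\widehat M_k$ be the integer nearest to $\lambda Y_k/Y$. Set $\widehat\eta=Y/\sum_k\widehat M_k$, with quotients defined as zero when their denominators vanish. For $\eta\ge1$ and any $B\ge\max\{1,2\mu\}$,

$$
\mathrm P\big(\widehat M_k\ne M_k\text{ for some }k\big)\le ne^{-B/6}+2ne^{-\eta/(134B)}+\frac{128B^2}{\lambda}. \tag{23}
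$$

To see this, write $Y_k/\eta=M_k+\xi_k$ and $Y/(\lambda\eta)=1+\zeta$. Suppose $|\zeta|\le1/(8B)$ and that $M_k\le B$ and $|\xi_k|\le1/8$ for all $k$. Then

$$
\Big|\frac{\lambda Y_k}{Y}-M_k\Big|=\frac{|\xi_k-M_k\zeta|}{1+\zeta}\le\frac27<\frac12 .
$$

The first term of (23) comes from $\mathrm P(M_k>B)\le e^\mu2^{-B}$. The second comes from Bernstein's bound $2\exp(-a^2/(2(m\eta+a/3)))$ on a deviation $a=\eta/8$ of a $\mathrm{Poisson}(m\eta)$ variable with $m\le B$. The third is Chebyshev's inequality for $\zeta$.

For example, take $\lambda=\eta^2$, $n=\lceil\eta\log^2\eta\rceil$, and $B=2\mu$. As $\eta\to\infty$, we have $\mu\to\infty$, yet $\widehat\eta$ equals the oracle estimator $Y/M$ with probability tending to one.

## V. Conclusion

The two known limits of normalized FI are parts of one uniform formula, in which the transition occurs at a dose of order $1+\eta$ per readout. The same excess information governs adaptive readout and estimation with unknown beam current.

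Some limitations remain. On compact parameter sets, which include typical FIB settings, Theorem 1 guarantees only a constant factor, and the explicit guarantees are those of Theorem 2. The constant 1 in (11) has not been optimized. The estimator in Section IV-D is analyzed on only part of the region where $\Gamma\to1$. Finally, all results assume Poisson SE counts and direct detection.

## Appendix A: The Crossover Function

Let $\varphi_c$ be the $\mathcal N(0,c)$ density, and set

$$
\vartheta_c(u)=\sum_{m\in\mathbb Z}\varphi_c(u-m)=1+2\sum_{k\ge1}q_c^{k^2}\cos2\pi ku,\qquad R_c=c\,\frac{\vartheta_c'}{\vartheta_c}.
$$

Jacobi's triple product is $\vartheta_c(u)=\prod_{j\ge1}(1-q_c^{2j})(1+2q_c^{2j-1}\cos2\pi u+q_c^{4j-2})$. Its logarithmic derivative gives

$$
R_c(u)=-4\pi c\sum_{k\ge1}(-1)^{k-1}\frac{q_c^k}{1-q_c^{2k}}\sin2\pi ku. \tag{24}
$$

By Parseval's identity, (8) equals $\int_0^1R_c\vartheta_c'=c\int_0^1(\vartheta_c')^2/\vartheta_c$.

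If $N\sim\mathcal N(0,c)$, then $N\bmod1$ has density $\vartheta_c$ and $\mathrm E[N\mid N\bmod1]=-R_c(N)$. Thus

$$
F(c)=\mathrm E[R_c(N)^2]=c-\mathrm E[\operatorname{var}(N\mid N\bmod1)], \tag{25}
$$

and $0<\Psi<1$. The nearest integer $[\xi]=\lfloor\xi+1/2\rfloor$ satisfies

$$
[\xi]^2\le16\,\xi^4. \tag{26}
$$

Estimating $N$ by $N-[N]$ in (25) therefore gives $1-\Psi(c)\le48c$. The first term of (8) gives $\Psi(c)\sim8\pi^2c\,q_c^2$ as $c\to\infty$.

For any fixed $w_0>0$, these series and positivity give the following, uniformly in $u$ and $w\ge w_0$. The function $\vartheta_w(u)$ is bounded away from zero, and for each fixed $j\ge0$,

$$
\partial_u^jR_w=O(wq_w),\quad \partial_wR_w=O(wq_w),\quad F(w)\asymp w^2q_w^2,\quad F'(w)=O(w^2q_w^2). \tag{27}
$$

## Appendix B: Derivation of the Explicit Bounds

### A. Lower Bound in (11)

Write $m_j=\mathrm E[X^j]$, so that $m_2=\eta\beta$, $m_3=\eta+3\eta^2+\eta^3$, and $m_4=\eta+7\eta^2+6\eta^3+\eta^4$. Let $H$ be $(Y-\lambda\eta)^2$ minus its projection onto affine functions of $Y$. The cumulant formula gives

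$$
\mathrm E[r(Y)H]=\lambda\mathrm E[JX^2]=-\frac{\lambda\eta^2}{\beta},
$$

$$
\mathrm E[H^2]=2\lambda^2m_2^2+\lambda\Big(m_4-\frac{m_3^2}{m_2}\Big)=2\lambda^2\eta^2\beta^2+\frac{\lambda\eta^2(1+\beta^2)}{\beta}.
$$

By (7) and the Cauchy–Schwarz inequality, $\Delta\ge\mathrm E[r(Y)H]^2/\mathrm E[H^2]=Q$.

### B. Upper Bounds in (11)

Let $p(m,y)$ be the joint probability mass function of $(M,Y)$, with $p(-1,y)=0$, and let $V=p(M-1,Y)/p(M,Y)$. Shifting the summation index gives $\mathrm E[V\mid Y]=1$ and $\mathrm E[MV]=\lambda+1$. Hence $\mathrm E[(M-\mathrm E[M\mid Y])(V-1)]=1$, and

$$
\mathrm E[\operatorname{var}(M\mid Y)]\ge1/\operatorname{var}(V).
$$

For $m\ge1$, the likelihood ratio of $\mathrm{Poisson}((m-1)\eta)$ to $\mathrm{Poisson}(m\eta)$ has second moment $e^{\eta/m}$ under the latter. Thus

$$
\lambda^2\operatorname{var}(V)=\mathrm E[M^2e^{\eta/M};M\ge1]-\lambda^2=\lambda\beta+G,\qquad G=\sum_{j\ge0}\frac{\eta^{j+2}}{(j+2)!}\mathrm E[M^{-j};M\ge1].
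$$

Substituting in (7) and rearranging gives $1/\Delta\ge\beta/\lambda+\beta^2/G$.

For $m\ge1$ we have $m^{-j}\le(j+1)!/((m+1)\cdots(m+j))$, so $\mathrm E[M^{-j};M\ge1]\le(j+1)!/\lambda^j$. When $a=\eta/\lambda<1$, this gives

$$
G\le\eta^2\sum_{j\ge0}\frac{a^j}{j+2}\le\frac{\eta^2}{2(1-a)}.
$$

When $a\ge1$, we drop the term $\beta^2/G$. This proves the first upper bound. The bracket in (11) is at least $(\beta/\eta)(a+2(1-a)_+)\ge\beta/\eta$, which proves the second.

### C. Proof of (12) and (18)

Put $\nu=\lambda\rho$ and $x=\lambda e^{-\eta}$. Since $\widetilde M\sim\mathrm{Poisson}(\nu)$ and $\{Y>0\}=\{\widetilde M>0\}$, (7) gives

$$
\lambda\delta-\Delta\le\mathrm E\big[(\widetilde M-\mathbf 1_{\{Y>0\}})^2\big]=\nu^2-\nu+1-e^{-\nu}\le\frac{\nu^2}2+\frac{\nu^3}6 .
$$

For $k=1,2$, we have

$$
\mathrm P(Y=2,\widetilde M=k)=\tfrac12e^{-\nu}\eta^2x^k. \tag{28}
$$

Keeping only the event $\{Y=2\}$ in (7) gives

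$$
\lambda\delta-\Delta\ge\frac{e^{-\nu}\eta^2x^2}{2(1+x)}>0, \tag{29}
$$

which completes (12).

Finally, $\operatorname{var}(\widetilde M\mid Y)\ge\mathrm P(\widetilde M=1\mid Y)\,\mathrm P(\widetilde M=2\mid Y)$, so

$$
\lambda\delta-\Delta\ge\frac{\nu^2e^{-\nu}}2\sum_{y\ge2}\mathrm P(Y=y\mid\widetilde M=2)\,\mathrm P(\widetilde M=1\mid Y=y).
$$

The first factor in each summand does not depend on $\lambda$, and the second tends to 1 as $\lambda\to0$. Dominated convergence and (12) give $\lambda\delta-\Delta\sim\nu^2/2$ at fixed $\eta$. Applying this at dose $\lambda/n$ proves (18).

## Appendix C: Strict Monotonicity

We use the Fock space identity of Last and Penrose [16, Thm. 1.1], specialized to the Poisson collection of SE counts. Let $D_j$ denote the change in a functional when one ion with count $j$ is added. For square-integrable functionals $G$ and $H$, define the kernels $g_k(j_1,\dots,j_k)=\mathrm E[D_{j_1}\cdots D_{j_k}G]$, and define $h_k$ likewise. Then

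$$
\operatorname{cov}(G,H)=\sum_{k\ge1}\frac{\lambda^k}{k!}\,\mathrm E\big[g_k(X_1,\dots,X_k)\,h_k(X_1,\dots,X_k)\big]. \tag{30}
$$

Fix $\lambda<\lambda'$. Write the count at dose $\lambda'$ as $Y'=Y+W$, where $W$ is an independent count at dose $\lambda'-\lambda$. Let $f$ be the score function at dose $\lambda'$. It grows at most linearly, because $\mathrm E[M'\mid Y'=y]\le\lambda'+y$.

Set $f_0(y)=\mathrm E[f(y+W)]$. Since $\mathrm E[f_0(Y+j)]=\mathrm E[f(Y'+j)]$ for all $j\ge0$, the centered functionals $f_0(Y)$ and $f(Y')$ have the same kernels $g_k$. Let

$$
a_k=\mathrm E[g_k(X_1,\dots,X_k)^2],\qquad d=\mathrm E[(X/\eta-1)g_1(X)].
$$

The functional $S$ in (4) has first kernel $j/\eta-1$ and no higher kernels. By (30),

$$
\mathcal I_Y(\eta;\lambda')=\lambda'd=\sum_{k\ge1}\frac{\lambda'^k}{k!}a_k,
$$

while

$$
\mathcal I_Y(\eta;\lambda)\ge2\mathrm E[Sf_0(Y)]-\mathrm E[f_0(Y)^2]=2\lambda d-\sum_{k\ge1}\frac{\lambda^k}{k!}a_k .
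$$

Therefore

$$
\frac{\mathcal I_Y(\eta;\lambda)}{\lambda}-\frac{\mathcal I_Y(\eta;\lambda')}{\lambda'}\ge\sum_{k\ge2}\frac{\lambda'^{\,k-1}-\lambda^{k-1}}{k!}\,a_k\ge0 .
$$

Suppose $a_k=0$ for all $k\ge2$. By (30), $f(Y')-\sum_{i=1}^{M'}g_1(X_i)$ is then almost surely constant. For each $y\ge0$, there is positive probability that exactly $y$ ions arrive and each yields one SE. Hence $f$ is affine, and (6) forces $r=0$ at dose $\lambda'$. This contradicts $\Delta\ge Q>0$, so the decrease is strict. This completes the proof of Theorem 2. ∎

## Appendix D: Uniform High-Dose Analysis

Fix $\eta_0,c_0>0$ and let $\tau=\log\lambda$. In this appendix, constants depend only on $\eta_0$ and $c_0$. The notation $\widetilde O(a)$ means at most $C\tau^Ca$ in absolute value, and *negligible* means $O(\lambda^{-K})$ for every fixed $K$. We prove that, as $\lambda\to\infty$, uniformly over $\eta\ge\eta_0$ with $\lambda/\eta\ge c_0$,

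$$
\Delta=\big(1+\widetilde O(\lambda^{-1/2})\big)\left[\frac{\eta^2}{2\beta^4}+F(\lambda/\eta)\right]. \tag{31}
$$

Set

$$
v=\lambda/\beta,\qquad\sigma^2=\lambda\eta\beta,\qquad s=\beta^{-1}+vq_v .
$$

Then $v_0\le v\le\lambda$, where $v_0=c_0\eta_0/(1+\eta_0)$. In particular $s\ge v_0/\lambda$, so negligible terms can be absorbed in all error terms below. By (27), $\eta^2/(2\beta^4)+F(v)\asymp s^2$.

### A. Expansion of the Posterior

For an integer $y$, put $z=(y-\lambda\eta)/\sigma$ and $b=(\lambda+y)/\beta$, so that $r(y)=\mathrm E[M-b\mid Y=y]$. Assume $|z|\le\tau$. Then $y\ge1$ for large $\lambda$, and $b=\lambda(1+\epsilon)$ with $\epsilon=z\sqrt{\eta/(\lambda\beta)}=\widetilde O(\lambda^{-1/2})$.

Given $Y=y$, the probability that $M=m\ge1$ is proportional to $e^{\ell(m)}$, where

$$
\ell(m)=m(\log\lambda-\eta)+y\log m-\log m! .
$$

Extend $\ell$ to $(0,\infty)$ by the gamma function; the extension is concave. We have $y/b=\beta-1/(1+\epsilon)$. The first three derivatives of $\log m!$ are $\log m+1/(2m)+O(m^{-2})$, $\;1/m+O(m^{-2})$, and $-1/m^2+O(m^{-3})$. Hence

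$$
\begin{aligned}
\alpha&:=\ell'(b)=\frac{\epsilon}{1+\epsilon}-\log(1+\epsilon)-\frac1{2b}+O(\lambda^{-2})=-\frac{1+\eta z^2/\beta}{2\lambda}+\widetilde O(\lambda^{-3/2}),\\
w&:=-1/\ell''(b)=v\big(1+\widetilde O(\lambda^{-1/2})\big),\\
\kappa&:=\ell'''(b)=\frac{1+2\eta}{\lambda^2}\big(1+\widetilde O(\lambda^{-1/2})\big).
\end{aligned} \tag{32}
$$

Also, $\ell^{(4)}=O(\beta/\lambda^3)$ on $[\lambda/2,2\lambda]$.

In the window $|u|\le\tau\sqrt v$, the polynomial $h(u)=\alpha u+\kappa u^3/6$ is $\widetilde O((\lambda\beta)^{-1/2})$, and the fourth-order Taylor remainder is $\widetilde O((\lambda\beta)^{-1})$. Thus

$$
e^{\ell(b+u)-\ell(b)}=e^{-u^2/(2w)}\big[1+h(u)+\widetilde O((\lambda\beta)^{-1})\big]. \tag{33}
$$

At both ends of the window, $\ell(b+u)-\ell(b)\le-\tau^2/3$. By concavity, $\ell(b+u)-\ell(b)\le-\tau|u|/(3\sqrt v)$ outside it. Sums over $u\in\mathbb Z-b$ outside the window, weighted by any fixed power of $|u|$, are therefore negligible for both the posterior and the Gaussian weights.

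### B. The Posterior Mean

Let $\langle\cdot\rangle$ denote the average over $u\in\mathbb Z-b$ with weights proportional to $\varphi_w(u)$. The normalizer $\vartheta_w(b)$ is bounded away from zero, and $\langle u\rangle=R_w(b)$ exactly. Poisson summation gives

$$
\sum_{u\in\mathbb Z-b}u^j\varphi_w(u)=\int u^j\varphi_w(u)\,du+O(w^jq_w),\qquad0\le j\le4,
$$

because the Fourier transform of $u^j\varphi_w$ at $2\pi k\ne0$ is $O((w|k|)^jq_w^{k^2})$. It follows that $\langle|u|^j\rangle=O(v^{j/2})$ for $j\le4$, and

$$
\langle u^2\rangle-\langle u\rangle^2=w+O(w^2q_w),\qquad\langle u^4\rangle-\langle u\rangle\langle u^3\rangle=3w^2+O(w^4q_w).
$$

Using (33) in the numerator and denominator of the posterior mean,

$$
\begin{aligned}
r(y)&=\langle u\rangle+\langle uh\rangle-\langle u\rangle\langle h\rangle+\widetilde O\big(\sqrt v/(\lambda\beta)\big)\\
&=R_w(b)+\alpha w+\frac{\kappa w^2}{2}+\widetilde O\big(\lambda^{-1}v^3q_w+\lambda^{-1/2}\beta^{-1}\big).
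\end{aligned}
$$

By (32),

$$
\alpha w+\frac{\kappa w^2}2=\frac{\eta(1-z^2)}{2\beta^2}+\widetilde O(\lambda^{-1/2}\beta^{-1}).
$$

If $v>\tau^2$, then $R_w$, $R_v$, and $v^3q_w$ are negligible. If $v\le\tau^2$, then $w-v=\widetilde O(\lambda^{-1/2})$, so $q_w\asymp q_v$, and (27) gives $R_w-R_v=\widetilde O(\lambda^{-1/2}vq_v)$. In both cases, for $|z|\le\tau$,

$$
r(y)=\bar r(y)+\widetilde O(\lambda^{-1/2}s),\qquad\bar r(y):=\frac{\eta(1-z^2)}{2\beta^2}+R_v(b). \tag{34}
$$

### C. Averaging over the Observation

Let $Z=(Y-\lambda\eta)/\sigma$. For $|\theta|\le1/\beta$,

$$
\log\mathrm E[e^{\theta(Y-\lambda\eta)}]=\lambda\big(e^{\eta(e^\theta-1)}-1-\eta\theta\big)\le C\sigma^2\theta^2 .
$$

The choice $\theta=\pm\tau/(2C\sigma)$ is allowed because $\sigma/\beta\asymp\sqrt\lambda$. It shows that $\mathrm P(|Z|>\tau)\le2e^{-\tau^2/(4C)}$, which is negligible. Both $\mathrm E[r(Y)^4]\le\mathrm E[U^4]$ and $\mathrm E[\bar r(Y)^4]$ are at most polynomial in $\lambda$. The Cauchy–Schwarz inequality and (34) thus give

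$$
\mathrm E\big[(r(Y)-\bar r(Y))^2\big]^{1/2}=\widetilde O(\lambda^{-1/2}s). \tag{35}
$$

It remains to evaluate $\mathrm E[\bar r(Y)^2]$. First,

$$
\mathrm E[(1-Z^2)^2]=2+\frac{m_4}{\lambda m_2^2}=2+O(1/\lambda).
$$

If $v>\tau^2$, then $R_v$ and $F(\lambda/\eta)$ are negligible, and (31) follows.

Suppose now that $v\le\tau^2$, so $\beta^{-1}=\widetilde O(\lambda^{-1})$. Since $(\lambda+Y)/\beta=M-U$ and $R_v$ is odd with period 1, the second term of $\bar r(Y)$ equals $-R_v(U)$. By (5),

$$
\mathrm E[e^{i\omega U}]=\exp\big(\lambda\mathrm E[e^{i\omega J}-1-i\omega J]\big).
$$

The exponent has nonpositive real part and differs from $-v\omega^2/2$ by at most $\lambda|\omega|^3\mathrm E[|J|^3]/6=O(v\beta^{-1/2}|\omega|^3)$. Hence, uniformly in real $\omega$,

$$
\big|\mathrm E[e^{i\omega U}]-e^{-v\omega^2/2}\big|=\widetilde O(\lambda^{-1/2})\,|\omega|^3 . \tag{36}
$$

Differentiating the joint characteristic function of $(Y-\lambda\eta,U)$ twice in its first argument gives

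$$
\mathrm E[(Z^2-1)e^{i\omega U}]=\frac{\mathrm E[e^{i\omega U}]}{\sigma^2}\Big\{\lambda\mathrm E[X^2(e^{i\omega J}-1)]+\lambda^2\big(\mathrm E[X(e^{i\omega J}-1)]\big)^2\Big\}.
$$

The first expectation in braces is $O(|\omega|\beta^{3/2})$ by the Cauchy–Schwarz inequality. Because $\mathrm E[XJ]=0$, the second is at most $\omega^2\mathrm E[XJ^2]/2=O(\omega^2)$ in modulus. Therefore

$$
\big|\mathrm E[(Z^2-1)e^{i\omega U}]\big|=\widetilde O(\lambda^{-1/2})(1+\omega^4). \tag{37}
$$

By (27) with $j\le6$, the sum $\sum_k(1+k^4)|\widehat f_k|$ of weighted Fourier coefficients is $O(vq_v)$ for $f=R_v$ and $O(v^2q_v^2)$ for $f=R_v^2$. Applying (36) and (37) term by term at $\omega=2\pi k$, and using (25),

$$
\mathrm E[R_v(U)^2]=F(v)+\widetilde O(\lambda^{-1/2}v^2q_v^2),\qquad\mathrm E[(Z^2-1)R_v(U)]=\widetilde O(\lambda^{-1/2}vq_v).
$$

Thus

$$
\mathrm E[\bar r(Y)^2]=\frac{\eta^2}{2\beta^4}+F(v)+\widetilde O(\lambda^{-1/2}s^2).
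$$

Finally, $\lambda/\eta-v=v/\eta=\widetilde O(\lambda^{-1})$, so (27) allows $F(v)$ to be replaced by $F(\lambda/\eta)$. Together with (7) and (35), this proves (31).

## Appendix E: Proof of Theorem 1

By Theorem 2 and (10), both $\Delta$ and $A$ lie in $[Q,\lambda\delta]$. The ratio $\lambda\delta/Q$ is bounded on compact sets, so the second assertion of the theorem follows from the first.

For the first, it suffices to show that $\Delta/A\to1$ along any sequence that leaves every compact subset of $(0,\infty)^2$. Passing to a subsequence, we may assume that $\eta$, $\lambda$, and $c=\lambda/\eta$ have limits in $[0,\infty]$.

### A. The Case $\eta\to0$

Here $\delta\sim\eta^2/2$ and $Q\sim\eta^2\lambda/(2(1+\lambda))$. If $\lambda\to0$, then $Q\sim\lambda\delta$ and we are done. Otherwise $c\to\infty$ and $(A-Q)/Q=O((1+c)\Psi(c))\to0$, so we need only show $\Delta\le(1+o(1))Q$.

If $\lambda\to\infty$, this follows from (11). Suppose $\lambda$ has a finite positive limit, and use $x$ and $\nu$ as in Appendix B. By Section II-B, $\Delta$ is the squared distance from $\mathrm E[M\mid Y]=x+\mathrm E[\widetilde M\mid Y]$ to the affine functions of $Y$. Hence

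$$
\Delta\le\mathrm E\big[(Y-\mathrm E[\widetilde M\mid Y])^2\big]\overset{(a)}{\le}\frac{e^{-\nu}\eta^2x}{2(1+x)}+\mathrm E[Y(Y-1)(Y-2)]\overset{(b)}{=}(1+o(1))Q,
$$

where (*a*) uses $\widetilde M=Y$ on $\{Y\le1\}$, (28) on $\{Y=2\}$, and $1\le\widetilde M\le Y$ on $\{Y\ge3\}$; and (*b*) uses $\mathrm E[Y(Y-1)(Y-2)]=\eta^3\mathrm E[M^3]=O(\eta^3)$.

### B. The Case $\lim\eta>0$ and $c\to0$

Here $\Psi(c)\to1$, so $A\sim\lambda\delta$. If $\eta$ is bounded, then $\lambda\to0$, and (12) gives $\Delta\sim\lambda\delta$.

If $\eta\to\infty$, estimate $M$ by $[Y/\eta]$. By (7) and (26),

$$
0\le\frac\lambda\beta-\Delta\le16\,\mathrm E[(Y/\eta-M)^4]=\frac{48(\lambda^2+\lambda)}{\eta^2}+\frac{16\lambda}{\eta^3}=o(\lambda/\eta).
$$

Thus $\Delta\sim\lambda/\beta\sim\lambda\delta$.

### C. The Case $\lim\eta>0$ and $\lim c>0$

Now $\lambda\to\infty$, since otherwise the sequence would remain in a compact set. So (31) applies, and $Q\sim\eta^2/(2\beta^4)$. This gives $\Delta\sim Q+F(c)$. On the other hand,

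$$
A=Q+F(c)\,(\eta\delta-Q/c),\qquad0\le\eta\delta-Q/c\le1 .
$$

If $\eta\to\infty$, then $\eta\delta-Q/c\to1$. If $\eta$ is bounded, then $c\to\infty$ and $F(c)=o(Q)$. In either case $A\sim Q+F(c)$, which completes the proof. ∎

## Appendix F: Proof of (19)

By passing to subsequences, assume that $\eta$ converges in $[0,\infty]$ and that $\mu/\beta\to v_*\in[0,\infty]$. It suffices to show that $\Gamma\to1$ when $v_*=0$, that $\Gamma\to0$ when $v_*=\infty$, and that $\Gamma$ stays away from both values otherwise.

If $v_*=\infty$, then (13) gives $\Gamma\le2\beta/\mu\to0$.

If $v_*=0$ and $\eta$ is bounded, then $\mu\to0$, and (12), (13), and $\rho\le\eta$ give $1-\Gamma=O(\mu)$. If $v_*=0$ and $\eta\to\infty$, then (15) gives $\Gamma\to1$.

Finally, let $0<v_*<\infty$. If $\eta\to\infty$, then (15) gives $\Gamma\to\Psi(v_*)\in(0,1)$. If $\eta\to0$, then Appendix E-A gives $\Gamma\to1/(1+v_*)$. Otherwise $(\eta,\mu)$ remains in a compact set, where $\Delta\ge Q$ and (29) keep $\Gamma$ away from 0 and 1. ∎

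## References

[1] M. Peng, J. Murray-Bruce, K. K. Berggren, and V. K. Goyal, "Source shot noise mitigation in focused ion beam microscopy by time-resolved measurement," *Ultramicroscopy*, vol. 211, 2020, arXiv:1906.03285.

[2] M. Peng, J. Murray-Bruce, and V. K. Goyal, "Time-resolved focused ion beam microscopy: Modeling, estimation methods, and analyses," arXiv:2011.08402, 2020.

[3] A. Agarwal, M. Peng, and V. K. Goyal, "Continuous-time modeling and analysis of particle beam metrology," arXiv:2303.04100, 2023.

[4] S. W. Seidel, L. Watkins, M. Peng, A. Agarwal, C. Yu, and V. K. Goyal, "Online beam current estimation in particle beam microscopy," arXiv:2111.10611, 2021.

[5] A. Agarwal et al., "Shot noise-mitigated secondary electron imaging with ion count-aided microscopy," arXiv:2311.07003, 2023.

[6] C. Duval and M. Hoffmann, "Statistical inference across time scales," *Electron. J. Statist.*, vol. 5, 2011, arXiv:1106.1031.

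[7] T. A. Louis, "Finding the observed information matrix when using the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 44, 1982.

[8] L. R. Shenton, "On the efficiency of the method of moments and Neyman's Type A distribution," *Biometrika*, vol. 36, 1949.

[9] R. G. Jarrett, "Bounds and expansions for Fisher information when the moments are known," *Biometrika*, vol. 71, 1984.

[10] M. Stein and J. A. Nossek, "A pessimistic approximation for the Fisher information measure," arXiv:1508.03878, 2015.

[11] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[12] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

[13] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

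[14] T. A. Courtade, "Monotonicity of entropy and Fisher information: A quick proof via maximal correlation," arXiv:1610.04174, 2016.

[15] M. C. Teich, "Role of the doubly stochastic Neyman type-A and Thomas counting distributions in photon detection," *Appl. Opt.*, vol. 20, 1981.

[16] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, 2011.
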